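# The Sharp Robustness Threshold for Factorized Low-Rank plus Sparse Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang and Gu (2017) recover an $\alpha$-incoherent $d\times d$ matrix of rank $r$ and condition number $\kappa$ by factorized gradient descent. They require the fraction $\beta$ of corruptions in each row and column to be $O(1/(\alpha r\kappa))$, and the total number $s$ of corruptions to be $O(d^2/(\alpha r\kappa)^2)$. We show that these requirements cannot both be relaxed. On a noiseless robust PCA instance with $\beta=8/(\alpha r\kappa)$ and $s=64d^2/(\alpha r\kappa)^2$, their algorithm, including its initialization, converges linearly to a spurious local minimum. No convex constraint or convex penalty that leaves all incoherent solutions intact can remove this minimum. Conversely, when $\beta=O(1/(\alpha r))$, either requirement alone rules out spurious local minima, for every loss that is close to a restricted isometry. This determines the threshold for a benign landscape up to absolute constants. The dependence on the condition number is $\kappa$, where the previous landscape guarantee needed $\kappa^5$.

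## 1 Introduction

In low-rank plus sparse matrix recovery, one estimates a rank-$r$ matrix $\mathbf X^*$ and a sparse matrix $\mathbf S^*$ from a sample loss $\mathcal L_n$ that depends only on their sum. Robust PCA and robust matrix sensing are the standard examples. Zhang, Wang and Gu (2017), henceforth ZWG, treat general losses by writing $\mathbf X=\mathbf U\mathbf V^\top$, bounding the row norms of the factors, and thresholding $\mathbf S$ both globally and within each row and column. Their main guarantee (Theorem 4.9) assumes

$$\beta\le \frac{c_1}{\alpha r\kappa}\qquad\text{and}\qquad s\le \frac{c_2d^2}{(\alpha r\kappa)^2}.\tag{1.1}$$

Neither inequality is needed for identifiability. In robust PCA, convex relaxation and alternating projections succeed for $\beta=O(1/(\alpha r))$, whatever $\kappa$ and $s$ are (Hsu et al., 2011; Netrapalli et al., 2014). One may therefore suspect that the condition number in (1.1) is an artifact of the proof. We show that it is a property of the factorized formulation. Our contributions are the following.

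- We construct spurious local minima as soon as both inequalities in (1.1) fail by a constant factor (Theorem 4.6). They exist with or without a bound on the total sparsity, and they survive convex regularization.

- We prove that the two-phase algorithm of ZWG converges to such a minimum, and that small perturbations of the factors do not release it (Theorem 4.9). The constants 8 and 64 in the example do not depend on how the algorithm is tuned.

- We prove a matching converse for general losses (Theorem 4.4). For the landscape, the word "and" in (1.1) can be replaced by "or". Beyond the threshold, we determine the largest possible error of a local minimum up to a constant factor.

**Notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\infty,\infty}$ for the spectral, Frobenius, nuclear and entrywise maximum norms. The $i$-th row of $\mathbf A$ is $\mathbf A_i$, and $\mathcal P_\Omega$ zeroes the entries outside $\Omega$. The positive part of a symmetric matrix $\mathbf A$ is $\mathbf A_+$. We set

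$$\operatorname{sym}(\mathbf A)=\begin{pmatrix}\mathbf 0&\mathbf A\\ \mathbf A^\top&\mathbf 0\end{pmatrix},\qquad \mathbf J=\begin{pmatrix}\mathbf I&\mathbf 0\\ \mathbf 0&-\mathbf I\end{pmatrix}.$$

The *flat vector* on an index set is its indicator scaled to unit length.

## 2 Related Work

Guarantees for factorized robust PCA usually lose a power of $\kappa$ in the corruption level. This is so for gradient descent (Yi et al., 2016; ZWG), and also for scaled gradient descent (Tong et al., 2021), whose convergence rate is free of $\kappa$. These are sufficient conditions. We know of no earlier result showing that the loss is necessary.

The closest work is that of Ge et al. (2017). For fully observed robust PCA, with a penalty in place of the row constraints, they exclude spurious local minima when $\beta=O(1/(\alpha r\kappa^5))$. Zhang et al. (2018) study landscapes under row constraints through Lagrange multipliers. Sharp landscape thresholds without a sparse component appear in Zhang et al. (2019) and McRae and Zhang (2026). Fattahi and Sojoudi (2020) and Gong et al. (2026) study the factorized $\ell_1$ objective, which has a different geometry.

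Several of our tools are borrowed. Lifting to $\mathbf Z\mathbf Z^\top$ and testing second-order optimality follows Bhojanapalli et al. (2016) and Ge et al. (2017). Lemma A.3 is a variant of inequalities in those papers and in Tu et al. (2016). The counting argument in Lemma A.2 adapts Yi et al. (2016) and Lemma B.3 of ZWG. Block-diagonal incoherent matrices were used for lower bounds by Candès and Tao (2010).

## 3 The Formulation and the Algorithm

Let $\mathbf X^*=\overline{\mathbf U}\boldsymbol\Sigma\overline{\mathbf V}^\top\in\mathbb R^{d\times d}$ have singular values $\sigma_1\ge\dots\ge\sigma_r>0$, and put $\kappa=\sigma_1/\sigma_r$. We assume that $\mathbf X^*$ is *$\alpha$-incoherent*: every row of $\overline{\mathbf U}$ and $\overline{\mathbf V}$ has squared norm at most $\alpha r/d$. Its *balanced factor* is $\mathbf Z^*=[\mathbf U^*;\mathbf V^*]=[\overline{\mathbf U};\overline{\mathbf V}]\boldsymbol\Sigma^{1/2}$.

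Let $\mathcal K(k,s)$ be the set of matrices with at most $k$ nonzero entries in each row and column and at most $s$ in total. We assume $\mathbf S^*\in\mathcal K(k,s)$, so that $\beta=k/d$. The method uses integer budgets $\bar k=\gamma k\ge k$ and $\bar s=\gamma's\ge s$. Taking $\bar s=d^2$ removes the total budget. For $\mathbf Z=[\mathbf U;\mathbf V]\in\mathbb R^{2d\times r}$, define

$$F(\mathbf Z,\mathbf S)=\mathcal L_n(\mathbf U\mathbf V^\top+\mathbf S)+\tfrac18\|\mathbf U^\top\mathbf U-\mathbf V^\top\mathbf V\|_F^2,\qquad f(\mathbf Z)=\min_{\mathbf S\in\mathcal K(\bar k,\bar s)}F(\mathbf Z,\mathbf S).$$

The problem is to minimize $f$ over $\mathcal C_R=\{\mathbf Z:\max_i\|\mathbf Z_i\|_2\le R\}$. For $\gamma=\gamma'=1$, this is problem (3.3) of ZWG. Since $f$ minimizes over $\mathbf S$ exactly, a spurious minimum of $f$ cannot be blamed on a poor choice of support.

Let $\mathcal H_j$ keep the $j$ entries of largest magnitude, with ties broken in row-major order. Let $\mathcal T_{\bar k}$ keep an entry if it is among the $\bar k$ largest in both its row and its column, with ties broken arbitrarily. The algorithm of ZWG has two phases.

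**Initialization phase.** Starting from $\mathbf X_0=\mathbf S_0=\mathbf 0$, perform $L$ steps of

$$\mathbf S_{\ell+1}=\mathcal H_{\lambda s}\big(\mathbf S_\ell-\tau'\nabla\mathcal L_n(\mathbf X_\ell+\mathbf S_\ell)\big),\qquad \mathbf X_{\ell+1}=\mathcal P_{\lambda',\zeta}\big(\mathbf X_\ell-\eta'\nabla\mathcal L_n(\mathbf X_\ell+\mathbf S_\ell)\big).$$

Here $\mathcal P_{\lambda',\zeta}$ projects onto matrices of rank at most $\lambda'r$ with entries bounded by $\zeta$, where $\zeta\ge\alpha r\sigma_1/d$. Let $\mathbf Z^0$ be the balanced factor of the best rank-$r$ approximation of $\mathbf X_L$. Set $\mathbf S^0=\mathbf S_L$ and $R^2=(\alpha r/d)\|\mathbf Z^0\|_2^2$. If $\sigma_1$ is estimated accurately, then $R^2\approx2\alpha r\sigma_1/d$.

**Gradient descent phase.** With $\mathbf X^t=\mathbf U^t\mathbf V^{t\top}$, iterate

$$\mathbf S^{t+1}=\mathcal T_{\bar k}\circ\mathcal H_{\bar s}\big(\mathbf S^t-\tau\nabla\mathcal L_n(\mathbf X^t+\mathbf S^t)\big),\qquad \mathbf Z^{t+1}=\mathcal P_{\mathcal C_R}\big(\mathbf Z^t-\eta\nabla_{\mathbf Z}F(\mathbf Z^t,\mathbf S^t)\big).\tag{3.1}$$

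## 4 Main Theory

**Definition 4.1.** Let $\operatorname{dist}(\mathbf Z,\mathbf Z')=\min_{\mathbf O}\|\mathbf Z-\mathbf Z'\mathbf O\|_F$, where $\mathbf O$ ranges over orthogonal matrices.

The following condition collects Conditions 4.2–4.4 of ZWG, with convexity and smoothness parameters $1\pm\delta$ and structural Lipschitz parameter $\delta$. Some restriction on $\delta$ is necessary for a benign landscape even without corruptions (Zhang et al., 2019).

**Condition 4.2.** The loss is twice continuously differentiable. Let $\mathbf X,\mathbf X'$ be any matrices of rank at most $4r$, and let $\mathbf S,\mathbf S'$ have at most $4\bar s$ nonzero entries. For $\mathbf A=\mathbf X+\mathbf S$ and $\mathbf W\in\{\mathbf X'-\mathbf X,\ \mathbf S'-\mathbf S\}$,

$$\big|\mathcal L_n(\mathbf A+\mathbf W)-\mathcal L_n(\mathbf A)-\langle\nabla\mathcal L_n(\mathbf A),\mathbf W\rangle-\tfrac12\|\mathbf W\|_F^2\big|\le\tfrac\delta2\|\mathbf W\|_F^2 .$$

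Moreover, with $\mathbf G^*=\nabla\mathcal L_n(\mathbf X^*+\mathbf S^*)$,

$$|\langle\nabla\mathcal L_n(\mathbf X^*+\mathbf S)-\mathbf G^*-(\mathbf S-\mathbf S^*),\mathbf X\rangle|\le\delta\|\mathbf S-\mathbf S^*\|_F\|\mathbf X\|_F,$$

$$|\langle\nabla\mathcal L_n(\mathbf X+\mathbf S^*)-\mathbf G^*-(\mathbf X-\mathbf X^*),\mathbf S\rangle|\le\delta\|\mathbf X-\mathbf X^*\|_F\|\mathbf S\|_F.$$

The noise levels are $\epsilon_1=\|\mathbf G^*\|_2$ and $\epsilon_2=\|\mathbf G^*\|_{\infty,\infty}$.

**Definition 4.3.** A pair $(\mathbf Z,\mathbf S)$ is *locally optimal* if $\mathbf Z$ is a local minimizer of $F(\cdot,\mathbf S)$ on $\mathcal C_R$ and one of the following holds:

(a) $\mathbf S$ minimizes $F(\mathbf Z,\cdot)$ on $\mathcal K(\bar k,\bar s)$.

(b) $\mathbf S$ is fixed by the thresholding step in (3.1), where $\tau\in(0,1]$ and $\gamma,\gamma'\ge1+3/(\delta\tau)^2$.

Every local minimizer of $f$ on $\mathcal C_R$ gives a pair of type (a), because $F(\cdot,\mathbf S)\ge f$ with equality at $\mathbf Z$.

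### 4.1 Results for the Generic Model

**Theorem 4.4.** There are absolute constants $\delta,c,C_0,C>0$ with the following property. Suppose that Condition 4.2 holds, $R^2\ge\frac32\alpha r\sigma_1/d$, and $\bar k\le cd/(\alpha r)$. Put

$$\theta=R^2\min\{\bar k,\sqrt{\bar s}\},\qquad q=\#\{j\le r:\sigma_j<C_0\theta\}.$$

Then every locally optimal pair satisfies

$$\|\mathbf U\mathbf V^\top-\mathbf X^*\|_F^2+\|\mathbf S-\mathbf S^*\|_F^2\le C\big(R^4\min\{q\bar k^2,\bar s\}+r\epsilon_1^2+\bar s\epsilon_2^2\big).\tag{4.1}$$

The first term on the right can be omitted if $\operatorname{dist}^2(\mathbf Z,\mathbf Z^*)\le c\sigma_r$.

**Remark 4.5.** Take $R^2\asymp\alpha r\sigma_1/d$ and constant $\gamma,\gamma'$. Then either inequality in (1.1), with a small enough constant, gives $q=0$. In that case every locally optimal pair has error $O(r\epsilon_1^2+s\epsilon_2^2)$, and it is exact when there is no noise. The last sentence of the theorem shows that $\kappa$ plays no role near the truth. Any obstruction involving $\kappa$ must lie farther away.

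### 4.2 Results for Specific Models

We now take noiseless, fully observed robust PCA, where $\mathcal L_n(\mathbf A)=\frac12\|\mathbf A-\mathbf Y\|_F^2$ and $\mathbf Y=\mathbf X^*+\mathbf S^*$. Condition 4.2 holds with $\delta=0$, and $\epsilon_1=\epsilon_2=0$. Lower bounds for this model therefore apply to the general framework.

**Theorem 4.6** (Spurious Local Minima). Let $m,q,r,d,k$ be positive integers with $q<r$, $d\ge4rm$ and $8\mid k$, and put $\alpha=d/(rm)$. Suppose

$$k\le\bar k\le m/4,\qquad \bar s\ge qk^2,\qquad\kappa\ge8m/k .$$

There are an $\alpha$-incoherent $\mathbf X^*$ with singular values $1$ ($r-q$ times) and $1/\kappa$ ($q$ times), a matrix $\mathbf S^*\in\mathcal K(k,qk^2)$, and a rank-$r$ matrix $\mathbf X^\dagger$ with balanced factor $\mathbf Z^\dagger$, such that:

(i) $\mathbf Z^\dagger$ is a local minimizer of $f$ on $\mathbb R^{2d\times r}$, strict up to rotation, and

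$$f(\mathbf Z^\dagger)>0=f(\mathbf Z^*),\qquad\|\mathbf X^\dagger-\mathbf X^*\|_F^2\ge\tfrac14(\alpha r/d)^2qk^2 .$$

(ii) $\mathbf Z^\dagger$ is the midpoint of balanced factors of two $\alpha$-incoherent rank-$r$ matrices whose nonzero singular values all equal 1.

**Remark 4.7.** Let $\frac32\le R^2d/(\alpha r\sigma_1)\le4$, and let $m=d/(\alpha r)$ be an integer, with $\alpha\ge4$, $r\ge2$ and $\bar k\le\min\{c,1/4\}m$. The two theorems give the following dichotomy, with $c'$ an absolute constant.

| Budgets | Local minima of $f$ on $\mathcal C_R$ |
|---|---|
| $\min\{\bar k,\sqrt{\bar s}\}\le c'm/\kappa$ | All are exact, on every instance. |
| $\min\{\bar k,\sqrt{\bar s}\}\ge8\lceil m/\kappa\rceil$ | Some instance has a spurious one. |

The first term in (4.1) is also sharp. Take $k$ to be the largest multiple of 8 not exceeding $\min\{\bar k,\sqrt{\bar s}\}$, and apply Theorem 4.6 with $\min\{q,\lfloor\bar s/k^2\rfloor\}$ in place of $q$. The squared error is then of order at least $R^4\min\{q\bar k^2,\bar s\}$.

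The standing assumption $\bar k=O(m)$ is necessary. If $\bar k,\bar s\ge m$, negating one row of a constant $m\times m$ block produces a second exact decomposition.

**Remark 4.8.** Consider the balanced factors of all $\alpha$-incoherent rank-$r$ matrices with singular values in $[1/\kappa,1]$. By (ii), every convex set containing them contains $\mathbf Z^\dagger$. Likewise, every nonnegative convex penalty that vanishes on them vanishes at $\mathbf Z^\dagger$. Thus $\mathbf Z^\dagger$ remains a spurious minimum under all such constraints and penalties, including row penalties of the kind used by Ge et al. (2017). The proof shows local minimality among all matrices of rank at most $r$, so a change of parametrization does not help either.

The next theorem shows that the initialization phase can lead to this minimum. The steps $\eta'=1/6$ and $\tau'=3/4$ are those that ZWG prescribe for this loss.

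**Theorem 4.9** (Convergence to the Wrong Matrix). Fix positive integers $\gamma,\gamma',\lambda,\lambda'$ and step sizes $\eta\in(0,1/4]$ and $\tau\in(0,1]$. Let $r\ge2$ and $j\ge2304\max\{\gamma,\gamma',\lambda\}$ be integers, let $k$ be a multiple of $8j$, and put $m=jk$, $\kappa=8j$ and $q=1$. For every $d\ge4rm$, the instance constructed for Theorem 4.6 has

$$\beta=\frac8{\alpha r\kappa},\qquad s=\frac{64d^2}{(\alpha r\kappa)^2}.$$

Run the two-phase algorithm with $\eta'=1/6$, $\tau'=3/4$ and any $L\ge1$. Then $\|\mathbf X^t-\mathbf X^*\|_2\ge\sigma_r$ for all $t$.

If $L\ge6\log(2\kappa\sqrt r)$, then $\mathbf X^t$ converges linearly to $\mathbf X^\dagger$. In that case there is also $\varepsilon>0$ such that, for every sufficiently large $t$, replacing $\mathbf Z^t$ by any point within distance $\varepsilon$ of $\mathbf Z^\dagger$ leaves the limit unchanged.

**Remark 4.10.** The instance has $\beta\alpha r=1/j$, which can be arbitrarily small. It is therefore solved by the methods of Hsu et al. (2011) and Netrapalli et al. (2014). The factorized method fails because its row bound must accommodate $\sigma_1$. This bound admits a rank-one matrix on a $k\times k$ block with singular value about $kR^2$. Once $kR^2$ exceeds $\sigma_r$ by a constant factor, a block of corruptions can displace the weakest true component.

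## 5 Conclusions

We determined, up to constants, the corruption levels at which the factorized formulation has a benign landscape. Just beyond them, the algorithm of ZWG can converge to a wrong answer. Theorem 4.4 concerns local minima and does not bound the time needed to reach one. Two questions remain. (1) Does a perturbed version of (3.1) converge in polynomial time from every starting point in the benign region? (2) Can a nonconvex constraint, such as a bound on leverage scores, give a benign landscape with no dependence on $\kappa$?

## A Proof of the Main Theory

### A.1 Proof of Theorem 4.4

Fix a locally optimal pair and assume $\delta\le1/8$. Write

$$\mathbf X=\mathbf U\mathbf V^\top,\quad\boldsymbol\Delta=\mathbf X-\mathbf X^*,\quad\mathbf E=\mathbf S-\mathbf S^*,\quad\mathbf G=\nabla\mathcal L_n(\mathbf X+\mathbf S),$$

$$\mathbf M=\mathbf Z\mathbf Z^\top,\quad\mathbf M^*=\mathbf Z^*\mathbf Z^{*\top},\quad\mathbf D=\mathbf M-\mathbf M^*,\quad x=\|\mathbf D\|_F .$$

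Then $\|\boldsymbol\Delta\|_F\le x$. The set $\Omega=\operatorname{supp}\mathbf S\cup\operatorname{supp}\mathbf S^*$ has at most $2\bar k$ entries in each row and column, and at most $2\bar s$ in total. We use three lemmas, proved in Sections B.1–B.3.

**Lemma A.1** (Low-Rank Structure). We have $x\le700(\delta x+2\|\mathbf E\|_F+\sqrt{2r}\,\epsilon_1)$.

**Lemma A.2** (Sparse Structure). We have $\|\mathbf E\|_F\le6(\|\mathcal P_\Omega\boldsymbol\Delta\|_F+\delta x+\sqrt{\bar s}\,\epsilon_2)$.

**Lemma A.3.** Let $\mathbf Z$ be arbitrary. Rotate $\mathbf Z^*$ so that $\mathbf H=\mathbf Z-\mathbf Z^*=[\mathbf H_U;\mathbf H_V]$ has norm $\operatorname{dist}(\mathbf Z,\mathbf Z^*)$. For $t>0$, let $q_t=\#\{j:\sigma_j<t\}$. Then

$$\|\mathbf U^*\mathbf H_V^\top\|_F^2+\|\mathbf H_U\mathbf V^{*\top}\|_F^2\le x^2,\qquad\|\mathbf H\|_F^2\le x^2/t+3\sqrt{q_t}\,x .$$

*Proof of Theorem 4.4.* We have $\boldsymbol\Delta=\mathbf U^*\mathbf H_V^\top+\mathbf H_U\mathbf V^{*\top}+\mathbf H_U\mathbf H_V^\top$. A vector in the column space of $\mathbf U^*$ or $\mathbf V^*$ has at most a fraction $2\bar k\alpha r/d\le2c$ of its squared norm on any $2\bar k$ coordinates. Apply this to the columns of the first term and the rows of the second. Lemma A.3 gives

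$$\|\mathcal P_\Omega\boldsymbol\Delta\|_F^2\le6cx^2+3Q,\qquad Q:=\|\mathcal P_\Omega(\mathbf H_U\mathbf H_V^\top)\|_F^2 .$$

Combining this with Lemmas A.1 and A.2, we obtain an absolute constant $C_1$ such that, for all sufficiently small $\delta$ and $c$,

$$x^2+\|\mathbf E\|_F^2\le C_1(Q+r\epsilon_1^2+\bar s\epsilon_2^2).\tag{A.1}$$

We bound $Q$ in three ways. First, all rows of $\mathbf H$ have norm at most $2R$, so $Q\le32\bar sR^4$.

Second, let $\mathbf a$ and $\mathbf b$ list the squared row norms of $\mathbf H_U$ and $\mathbf H_V$. Then $\|\mathbf a\|_2\le2R\|\mathbf H_U\|_F$ and $\|\mathbf b\|_2\le2R\|\mathbf H_V\|_F$. The indicator matrix $\mathbf 1_\Omega$ has spectral norm at most $2\min\{\bar k,\sqrt{\bar s}\}$. Lemma A.3 with $t=C_0\theta$ gives

$$Q\le\mathbf a^\top\mathbf 1_\Omega\mathbf b\le4\theta\|\mathbf H\|_F^2\le4x^2/C_0+12\theta\sqrt q\,x .$$

Take $C_0=16C_1$. Then the left side of (A.1) is $O(q\theta^2+r\epsilon_1^2+\bar s\epsilon_2^2)$. Since $\theta\le\bar kR^2$, these two bounds prove (4.1).

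Third, if $\|\mathbf H\|_F^2\le c\sigma_r$, Lemma A.3 with $t=\sigma_r$ gives $Q\le\|\mathbf H\|_F^4\le cx^2$. For small $c$, this term is absorbed into the left side of (A.1). □

### A.2 Proof of Theorem 4.6

Call $\Omega$ *admissible* if it obeys the budgets $\bar k$ and $\bar s$. For robust PCA,

$$f(\mathbf Z)=g(\mathbf U\mathbf V^\top)+\tfrac18\|\mathbf U^\top\mathbf U-\mathbf V^\top\mathbf V\|_F^2,\qquad g(\mathbf X)=\min_{\Omega\text{ admissible}}\tfrac12\|\mathcal P_{\Omega^c}(\mathbf Y-\mathbf X)\|_F^2 .$$

The following criterion is proved in Section B.4.

**Lemma A.4.** Let $\mathbf X^\dagger$ be symmetric of rank $r$, with smallest nonzero singular value $\sigma$ and range projector $\mathbf P$. Let $T=\{\mathbf W:(\mathbf I-\mathbf P)\mathbf W(\mathbf I-\mathbf P)=\mathbf 0\}$. Suppose that every $\Omega$ attaining $g(\mathbf X^\dagger)$ satisfies:

1. $\|\mathcal P_\Omega\mathbf W\|_F^2\le\frac12\|\mathbf W\|_F^2$ for all $\mathbf W\in T$.
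2. $\mathcal P_{\Omega^c}(\mathbf Y-\mathbf X^\dagger)$ is orthogonal to $T$ and has spectral norm at most $\sigma/4$.

Then $\mathbf X^\dagger$ is a strict local minimizer of $g$ among matrices of rank at most $r$.

*Proof of Theorem 4.6.* Put $h=\bar k\lceil2m/\bar k\rceil\in[2m,3m)$ and $\sigma=k/(2m)$. Then $1/\kappa\le\sigma/4$.

Choose disjoint *strong* index sets $I_1,\dots,I_{r-q}$ of size $m$, with $I_1=\{1,\dots,m\}$, and disjoint *weak* sets $W_1,\dots,W_q$ of size $h$ outside them. Split each weak set into *groups* of size $\bar k$. Let $\mathbf u_i$ be the flat vector on $I_i$.

Below we choose nonnegative unit vectors $\mathbf a_i$ supported on $W_i$, with entries at most $m^{-1/2}$. We also choose vectors $\mathbf v_i$ with disjoint supports, each having $k$ nonzero entries of magnitude $k^{-1/2}$. Together, the vectors $\mathbf u_i,\mathbf a_i,\mathbf v_i$ will be orthonormal. Define

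$$\mathbf X_{\rm s}=\sum_{i\le r-q}\mathbf u_i\mathbf u_i^\top,\qquad\mathbf X_{\rm w}=\frac1\kappa\sum_{i\le q}\mathbf a_i\mathbf a_i^\top,\qquad\mathbf S^*=\sigma\sum_{i\le q}\mathbf v_i\mathbf v_i^\top,$$

$$\mathbf X^*=\mathbf X_{\rm s}+\mathbf X_{\rm w},\qquad\mathbf X^\dagger=\mathbf X_{\rm s}+\mathbf S^* .$$

Since $1/m=\alpha r/d$, the matrix $\mathbf X^*$ is $\alpha$-incoherent. Also $\mathbf S^*\in\mathcal K(k,qk^2)$ and $\|\mathbf X^\dagger-\mathbf X^*\|_F^2\ge q\sigma^2$.

The residual is $\mathbf Y-\mathbf X^\dagger=\mathbf X_{\rm w}$. It is entrywise nonnegative, so $\|\mathcal P_{\Omega^c}\mathbf X_{\rm w}\|_2\le1/\kappa\le\sigma/4$ for every $\Omega$. We check the remaining hypotheses of Lemma A.4 in two cases.

**Case 1: $\bar s\le q\bar kh$.** Let $\mathbf a_i$ be flat on $W_i$. Let the $\mathbf v_i$ be flat on $q$ new disjoint sets of size $k$. There is room for these sets because $d\ge4rm$.

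The nonzero entries of $\mathbf X_{\rm w}$ are all equal. The union of $P\times P$ over all groups $P$ contains an admissible set of size $\bar s$. Hence every optimal $\Omega$ consists of $\bar s$ entries of the weak blocks. Matrices in $T$ vanish on those blocks, so both hypotheses hold.

**Case 2: $\bar s>q\bar kh$.** Let $\mathbf a_i$ be positive on $W_i$ and constant on each group, with different values on different groups. A small perturbation of the flat vector achieves this with entries at most $m^{-1/2}$. Place $k/4$ nonzero entries of $\mathbf v_i$ in each of four groups of $W_i$, with equally many positive and negative entries in each group.

Fix $W=W_i$ and $\mathbf a=\mathbf a_i$. Every admissible $\Omega$ satisfies

$$\sum_{(l,l')\in\Omega\cap W^2}a_l^2a_{l'}^2\le\sum_{(l,l')\in\Omega\cap W^2}\frac{a_l^4+a_{l'}^4}2\le\bar k\sum_{l\in W}a_l^4 .$$

Equality holds throughout exactly when $\Omega\cap W^2$ is the union of $P\times P$ over the groups of $W$. The total budget allows equality in all weak blocks at once, so every optimal $\Omega$ has this form. This exhausts the budget of every weak row and column.

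Each $\mathbf v_i$ sums to zero on each group. Therefore $\mathcal P_{\Omega^c}\mathbf X_{\rm w}$ annihilates every $\mathbf v_i$ and $\mathbf u_i$ on both sides, and it is orthogonal to $T$.

Each row or column of $\Omega$ is either one group or a set of at most $\bar k\le m/4$ indices outside the weak sets. A vector in the range of $\mathbf P$ has at most a quarter of its squared norm on such a set. For $\mathbf W\in T$, the orthogonal decomposition $\mathbf W=\mathbf P\mathbf W+(\mathbf I-\mathbf P)\mathbf W\mathbf P$ gives

$$\|\mathcal P_\Omega\mathbf W\|_F\le\tfrac12\|\mathbf P\mathbf W\|_F+\tfrac12\|(\mathbf I-\mathbf P)\mathbf W\mathbf P\|_F\le\|\mathbf W\|_F/\sqrt2 .$$

Thus Lemma A.4 applies in both cases. The factorizations of $\mathbf X^\dagger$ with $\mathbf U^\top\mathbf U=\mathbf V^\top\mathbf V$ are exactly the rotations of $\mathbf Z^\dagger$. Since $\bar k<h$, we also have $g(\mathbf X^\dagger)>0$. This proves (i).

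For (ii), let $\mathbf w_i$ be flat on $m$ indices of $W_i$ outside the support of $\mathbf v_i$. Let $\mathbf U^\pm$ have the columns $\mathbf u_i$ and $\sqrt\sigma\,\mathbf v_i\pm\sqrt{1-\sigma}\,\mathbf w_i$. These are unit vectors with disjoint supports and squared entries at most $1/m$. The average of $[\mathbf U^+;\mathbf U^+]$ and $[\mathbf U^-;\mathbf U^-]$ is $\mathbf Z^\dagger$. □

### A.3 Proof of Theorem 4.9

We need a one-step contraction bound, proved in Section B.5.

**Lemma A.5.** Let $\mathbf X^\circ$ have its nonzero singular values in $[\sigma,1]$, and suppose that its balanced factor $\mathbf Z^\circ$ lies in $\mathcal C_R$. Let $\mathbf B$ have row and column spaces orthogonal to those of $\mathbf X^\circ$, with $\|\mathbf B\|_2\le\sigma/4$. Suppose

$$\mathbf Y-\mathbf S^t=\mathbf X^\circ+\mathbf B+\mathbf E,\qquad\eta\le1/4,\qquad\operatorname{dist}(\mathbf Z^t,\mathbf Z^\circ)\le\sigma/10 .$$

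Then

$$\operatorname{dist}(\mathbf Z^{t+1},\mathbf Z^\circ)\le(1-\eta\sigma/2)\operatorname{dist}(\mathbf Z^t,\mathbf Z^\circ)+3\eta\|\mathbf E\|_F .$$

*Proof of Theorem 4.9.* The formulas for $\beta=k/d$ and $s=k^2$ follow from $\alpha r\kappa=8d/k$. Since $\bar s=\gamma'k^2\le\bar kh$, the instance is that of Case 1. Thus $\mathbf Y$ is block diagonal. Its entries are $1/m$ on the strong blocks, $1/(2m)$ on the corrupted block, and $w=1/(\kappa h)$ on the weak block.

**Initialization.** Let $\mathbf Y_A$ be the restriction of $\mathbf Y$ to its first $\lambda k/j$ rows. It has exactly $\lambda s$ nonzero entries, all in the first strong block, and $\|\mathbf Y_A\|_F=\sqrt\lambda/j\le1/120$.

Put $a_\ell=1-12^{-\ell}$ and $b_\ell=1-(5/6)^\ell$. Put $c_\ell=b_\ell$ if $\lambda'>1$, and $c_\ell=0$ otherwise. We claim that

$$\mathbf S_\ell=\tfrac9{11}a_\ell\mathbf Y_A,\qquad\mathbf X_\ell=\tfrac2{11}a_\ell\mathbf Y_A+b_\ell(\mathbf X^\dagger-\mathbf Y_A)+c_\ell\mathbf X_{\rm w}.\tag{A.2}$$

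This holds for $\ell=0$. Assume it for $\ell$. The argument of $\mathcal H_{\lambda s}$ has entries $\frac9{11}a_{\ell+1}/m\ge3/(4m)$ on the support of $\mathbf Y_A$. Its other entries lie in $[0,3/(4m)]$. By the tie rule, exactly the support of $\mathbf Y_A$ is kept.

The argument of $\mathcal P_{\lambda',\zeta}$ is

$$\tfrac2{11}a_{\ell+1}\mathbf Y_A+b_{\ell+1}(\mathbf X^\dagger-\mathbf Y_A)+\tfrac{1+5c_\ell}6\mathbf X_{\rm w}.$$

It has $r+1$ diagonal blocks of rank one, and its entries are at most $1/m\le\zeta$. The weak block has singular value at most $b_{\ell+1}/\kappa$, while the others have at least $b_{\ell+1}\sigma$. The projection therefore deletes the weak block if $\lambda'=1$, and changes nothing otherwise. This proves (A.2). It also shows that

$$\mathbf X^0=\tfrac2{11}a_L\mathbf Y_A+b_L(\mathbf X^\dagger-\mathbf Y_A).$$

**Block structure.** The updates (3.1) commute with rotations of $\mathbf Z$. We may therefore assume that each column of $\mathbf U^0$ and $\mathbf V^0$ is supported on its own strong or corrupted block. The updates preserve this property and keep $\mathbf S^t$ block diagonal. Hence $\mathbf X^t$ vanishes on the weak block, and $\|\mathbf X^t-\mathbf X^*\|_2\ge1/\kappa=\sigma_r$.

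From now on, let $L\ge6\log(2\kappa\sqrt r)$, so that $1-b_L\le1/(2\kappa\sqrt r)$. The strong part of $\mathbf X^0$ is then within $1/60$ of $\mathbf X_{\rm s}$ in Frobenius norm, and $\|\mathbf X^0\|_2\le1$. Consequently $R^2=2\|\mathbf X^0\|_2/m\in[3/(2m),2/m]$.

**The corrupted block.** The matrix thresholded in (3.1) is $(1-\tau)\mathbf S^t+\tau(\mathbf Y-\mathbf X^t)$. By induction, $\mathbf S^t$ has entries in $[0,w]$ on the weak block. All $h^2\ge\bar s$ entries of that block are therefore at least $\tau w$ before thresholding.

As long as $\mathbf S^t$ vanishes on the corrupted block, the corresponding columns of $\mathbf U^t$ and $\mathbf V^t$ equal $z_t\mathbf v_1$, where

$$z_0^2=b_L\sigma,\qquad z_{t+1}=z_t+\eta z_t(\sigma-z_t^2).$$

This sequence increases to $\sqrt\sigma$ at a linear rate and stays within the row constraint. The residual entries on this block are at most $(1-b_L)/(2m)<w$. Hence $\mathcal H_{\bar s}$ discards them, and $\mathbf S^{t+1}$ again vanishes there. Thus $\mathbf X^t$ converges linearly to $\mathbf S^*$ on this block.

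**The strong blocks.** Let $y_t$ be the distance from the strong columns of $\mathbf Z^t$ to the balanced factor of $\mathbf X_{\rm s}$. Let $e_t$ be the Frobenius norm of $\mathbf S^t$ on the strong blocks. We have $e_0\le1/120$.

Balanced factors satisfy $\mathbf Z\mathbf Z^\top=2\operatorname{sym}(\mathbf X)_+$, and taking the positive part is nonexpansive in Frobenius norm. Lemma A.3 with $t=1$ therefore gives $y_0\le2\sqrt2/60<1/10$.

Write the error on the strong blocks as $\mathbf U\mathbf H_V^\top+\mathbf H_U\mathbf V_{\rm s}^\top$, where the rows of $\mathbf U$ and $\mathbf V_{\rm s}$ have norm at most $R$. Its norm on the support of $\mathbf S^{t+1}$ is at most $\sqrt{2\bar kR^2}\,y_t\le y_t/24$. Apply Lemma A.5 to the strong blocks, with $\sigma=1$ and $\mathbf B=\mathbf 0$. While $y_t\le1/10$, we get

$$y_{t+1}\le(1-\eta/2)y_t+3\eta e_t,\qquad e_{t+1}\le(1-\tau)e_t+\tau y_t/24 .$$

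The quantity $\max\{y_t,12e_t\}$ is initially at most $1/10$. It contracts by the factor $\max\{1-\eta/4,1-\tau/2\}$ at each step. Hence $\mathbf X^t\to\mathbf X^\dagger$ linearly.

**Stability.** For large $t$, all entries outside the weak block are below $\tau w$ in magnitude before thresholding. Thus $\mathbf S^t$ is supported on the weak block, with entries in $[0,2w]$.

Choose $\varepsilon\le\sigma/10$ so small that $\operatorname{dist}(\mathbf Z,\mathbf Z^\dagger)\le\varepsilon$ implies $\|\mathbf U\mathbf V^\top-\mathbf X^\dagger\|_{\infty,\infty}<w/2$. From any such $\mathbf Z$, the entries before thresholding lie in $(\tau w/2,2w]$ on the weak block. Elsewhere they have magnitude below $\tau w/2$. So $\mathbf S^{t+1}$ is again supported on the weak block, with entries in $[0,2w]$.

Moreover, $\|\mathbf X_{\rm w}-\mathbf S^t\|_2\le hw=\sigma/4$. Lemma A.5 applies with $\mathbf X^\circ=\mathbf X^\dagger$, $\mathbf B=\mathbf X_{\rm w}-\mathbf S^t$ and $\mathbf E=\mathbf 0$. By induction, the distance to $\mathbf Z^\dagger$ contracts at every later step. □

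## B Proofs of Technical Lemmas in Appendix A

We first record two consequences of Condition 4.2, in the notation of Section A.1. Let $\mathbf W$ have rank at most $2r$. On the span of $\mathbf X,\mathbf X^*,\mathbf W$, the Hessian of $\mathcal L_n(\cdot+\mathbf S)$ is within $\delta$ of the identity. Integrate it from $\mathbf X^*$ to $\mathbf X$ and use the first structural Lipschitz inequality. This gives

$$|\langle\mathbf G-\boldsymbol\Delta,\mathbf W\rangle|\le\xi\|\mathbf W\|_F,\qquad\xi:=\delta x+2\|\mathbf E\|_F+\sqrt{2r}\,\epsilon_1 .\tag{B.1}$$

Now let $|\Theta|\le2\bar s$. The same argument, applied to $\mathcal L_n(\mathbf X+\cdot)$ on matrices supported in $\Omega\cup\Theta$ and combined with the second structural Lipschitz inequality, gives

$$\|\mathcal P_\Theta(\mathbf G-\mathbf E-\boldsymbol\Delta)\|_F\le\xi',\qquad\xi':=\delta\|\mathbf E\|_F+\delta x+\sqrt{2\bar s}\,\epsilon_2 .\tag{B.2}$$

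### B.1 Proof of Lemma A.1

The usual test direction $\mathbf Z-\mathbf Z^*$ need not be tangent to the active row constraints. We instead build a direction in the column space of $\mathbf Z^*$, and use incoherence to make it tangent at small cost.

*Proof.* Write $F(\mathbf Z,\mathbf S)=\Phi(\mathbf M)$, where $\Phi(\mathbf M)=\mathcal L_n(\mathbf M_{12}+\mathbf S)+\frac18\operatorname{tr}(\mathbf J\mathbf M\mathbf J\mathbf M)$ and $\mathbf M_{12}$ is the upper right block. Then

$$4\nabla\Phi(\mathbf M)=\mathbf D+\mathbf M^-+\mathbf N,\qquad\mathbf M^-=\mathbf J\mathbf M^*\mathbf J,\qquad\mathbf N=2\operatorname{sym}(\mathbf G-\boldsymbol\Delta).$$

We have $\mathbf M^-\succeq0$, $\mathbf M^-\mathbf Z^*=\mathbf 0$ and $\|\mathbf M^-\|_2=\|\mathbf M^*\|_2=2\sigma_1$. Put $\nu=3\xi$. By (B.1), $|\langle\mathbf N,\mathbf W\rangle|\le\nu\|\mathbf W\|_F$ for symmetric $\mathbf W$ of rank at most $2r$. It suffices to prove $x\le225\nu$, so we may assume $\nu\le x$. Put $b=\sqrt{\nu x}\ge\nu$ and $\rho=\alpha r\sigma_1/d$.

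**Optimality conditions.** The gradients of the active constraints are linearly independent. Hence there is a diagonal $\boldsymbol\Lambda\succeq0$, supported on the active rows, such that $\mathbf B=\mathbf M^-+\boldsymbol\Lambda$ satisfies

$$(\mathbf D+\mathbf B+\mathbf N)\mathbf Z=\mathbf 0.\tag{B.3}$$

Let $\mathbf H$ satisfy $\langle\mathbf H_i,\mathbf Z_i\rangle=0$ on all active rows, and put $\mathbf W=\mathbf Z\mathbf H^\top+\mathbf H\mathbf Z^\top$. Condition 4.2 gives

$$4\nabla^2\Phi[\mathbf W,\mathbf W]\le\|\mathbf W\|_F^2+4\delta\|\mathbf W_{12}\|_F^2\le8\|\mathbf H\mathbf Z^\top\|_F^2 .$$

The second-order necessary condition therefore implies

$$-\langle\mathbf D,\mathbf H\mathbf H^\top\rangle\le\langle\mathbf B+\mathbf N,\mathbf H\mathbf H^\top\rangle+4\|\mathbf H\mathbf Z^\top\|_F^2.\tag{B.4}$$

**Consequences of (B.3).** Let $\boldsymbol\Pi$ project onto the column space of $\mathbf Z$, and let $\boldsymbol\Pi_\perp=\mathbf I-\boldsymbol\Pi$. Define the orthogonal projection $\mathcal Q\mathbf A=\mathbf A-\boldsymbol\Pi_\perp\mathbf A\boldsymbol\Pi_\perp$, and put $\mathbf M_\perp=\boldsymbol\Pi_\perp\mathbf M^*\boldsymbol\Pi_\perp$. Then $\mathcal Q\mathbf D=\mathbf D+\mathbf M_\perp$ and $\|\mathbf M_\perp\|_F\le x$.

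By (B.3), $\mathcal Q\mathbf D+\mathcal Q\mathbf B=-\mathcal Q\mathbf N$. The right side has rank at most $2r$, and hence Frobenius norm at most $\nu$. Since $M^*_{ii}\le\rho$ and $R^2\ge3\rho/2$,

$$\langle\mathcal Q\mathbf B,\mathcal Q\mathbf D\rangle=\langle\mathbf B,\mathbf M_\perp\rangle+\langle\mathbf M^-,\mathbf M\rangle+\sum_i\Lambda_{ii}(R^2-M^*_{ii})\ge\frac\rho2\operatorname{tr}\boldsymbol\Lambda .$$

Expanding $\|\mathcal Q\mathbf D+\mathcal Q\mathbf B\|_F^2$ now yields

$$\|\mathbf M+\mathbf M_\perp-\mathbf M^*\|_F\le\nu,\qquad\rho\operatorname{tr}\boldsymbol\Lambda\le\nu^2.\tag{B.5}$$

**A test direction.** Let $\lambda_1\le\dots\le\lambda_r$ be the eigenvalues of $\mathbf Z^\top\mathbf Z$, with orthonormal eigenvectors $\mathbf y_j$. Let $\mu_1\ge\dots\ge\mu_r$ be the leading eigenvalues of $\mathbf M_\perp$. The indices with $\mu_j>\lambda_j$ form an initial segment $\{1,\dots,p\}$.

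The $r$ smallest of these $2r$ numbers are $\lambda_1,\dots,\lambda_p,\mu_{p+1},\dots,\mu_r$. The matrices $\mathbf M$ and $\mathbf M_\perp$ have orthogonal ranges, and $\mathbf M^*$ has rank $r$. So (B.5) and the Eckart–Young theorem give

$$\sum_{j\le p}\lambda_j^2+\sum_{j>p}\mu_j^2\le\nu^2.\tag{B.6}$$

Let $\mathbf P^*$ project onto the column space of $\mathbf Z^*$. Its diagonal entries are at most $\rho/(2\sigma_1)$. Since $(\mathbf I-\mathbf P^*)\mathbf M_\perp=(\mathbf I-\mathbf P^*)(\mathcal Q\mathbf D)\boldsymbol\Pi_\perp$, we have $\|\mathbf M_\perp-\mathbf P^*\mathbf M_\perp\mathbf P^*\|_F\le2\nu$.

Write $\mathbf P^*\mathbf M_\perp\mathbf P^*=\sum_{j\le r}c_j\mathbf w_j\mathbf w_j^\top$, with $c_j$ decreasing and $\mathbf w_j$ orthonormal in the range of $\mathbf P^*$. Interlacing gives $0\le c_j\le\mu_j\le2\sigma_1$. Set $\mathbf K=\sum_{j\le p}\sqrt{c_j}\,\mathbf w_j\mathbf y_j^\top$. By (B.5), (B.6) and Cauchy–Schwarz,

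$$\|\mathbf K\mathbf K^\top+\mathbf D\|_F\le4\nu,\qquad\|\mathbf K\mathbf Z^\top\|_F^2=\sum_{j\le p}c_j\lambda_j\le b^2,\qquad\|\mathbf K\|_2^2\le2\sigma_1,\qquad\|\mathbf K_i\|_2^2\le\rho .$$

**Making it tangent.** Let $\mathbf T$ be diagonal, with $T_{ii}=\langle\mathbf K_i,\mathbf Z_i\rangle/R^2$ on active rows and zero elsewhere. Then $|T_{ii}|\le1$. The direction $\mathbf H=\mathbf K-\mathbf T\mathbf Z$ is allowed in (B.4), and $\|\mathbf H_i\|_2^2\le\|\mathbf K_i\|_2^2\le\rho$.

The columns of $\mathbf K\mathbf Z^\top$ lie in the range of $\mathbf P^*$. Hence

$$\|\mathbf T\mathbf Z\|_F^2\le\frac1{R^2}\sum_i(\mathbf K\mathbf Z^\top)_{ii}^2\le\frac{\rho\,b^2}{2\sigma_1R^2}\le\frac{b^2}{2\sigma_1}.\tag{B.7}$$

Comparing eigenvalues shows that $\mathbf M^2\preceq4\sigma_1\mathbf M+4(\mathbf M-2\sigma_1\mathbf I)_+^2$. By (B.5), $\mathbf M$ is within $\nu$ of $\boldsymbol\Pi\mathbf M^*\boldsymbol\Pi$, whose spectral norm is at most $2\sigma_1$. So $\|(\mathbf M-2\sigma_1\mathbf I)_+\|_F\le\nu$, and

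$$\|\mathbf T\mathbf M\|_F^2\le4\sigma_1\|\mathbf T\mathbf Z\|_F^2+4\nu^2\le9b^2 .$$

It follows that $\|\mathbf H\mathbf Z^\top\|_F\le4b$ and

$$\|\mathbf H\mathbf H^\top+\mathbf D\|_F\le4\nu+2\|\mathbf K\|_2\|\mathbf T\mathbf Z\|_F+\|\mathbf T\mathbf M\mathbf T\|_F\le9b .$$

We can now evaluate (B.4). Since $\mathbf M^-\mathbf K=\mathbf 0$, (B.7) gives $\langle\mathbf M^-,\mathbf H\mathbf H^\top\rangle\le b^2$. By (B.5), $\langle\boldsymbol\Lambda,\mathbf H\mathbf H^\top\rangle\le b^2$. Finally, $\langle\mathbf N,\mathbf H\mathbf H^\top\rangle\le\nu(x+9b)\le10b^2$. Thus

$$x^2-9bx\le76b^2 .$$

This forces $x\le15b$, and hence $x\le225\nu$. □

### B.2 Proof of Lemma A.2

*Proof.* In case (a), $\mathcal L_n(\mathbf X+\mathbf S)\le\mathcal L_n(\mathbf X+\mathbf S^*)$. Condition 4.2 then gives

$$\tfrac{1-\delta}2\|\mathbf E\|_F^2\le-\langle\nabla\mathcal L_n(\mathbf X+\mathbf S^*),\mathbf E\rangle\le\big(\|\mathcal P_\Omega\boldsymbol\Delta\|_F+\delta x+\sqrt{2\bar s}\,\epsilon_2\big)\|\mathbf E\|_F,$$

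which proves the claim.

In case (b), let $\mathbf A=\mathbf S-\tau\mathbf G$. Thresholding does not alter the entries it keeps, so $\mathbf G$ vanishes on $\operatorname{supp}\mathbf S$. Let $\mathbf B$ be the restriction of $\mathcal H_{\bar s}(\mathbf A)$ to the complement of $\operatorname{supp}\mathbf S^*$.

Consider $(i,j)\in\operatorname{supp}\mathbf S^*\setminus\operatorname{supp}\mathbf S$ with $A_{ij}=-\tau G_{ij}\ne0$. If $\mathcal H_{\bar s}$ removed this entry, at least $\bar s-s$ entries of $\mathbf B$ are at least as large in magnitude. If $\mathcal T_{\bar k}$ removed it, the same holds for at least $\bar k-k$ entries in row $i$ or column $j$ of $\mathbf B$. Summing over these positions gives

$$\tau^2\|\mathcal P_\Omega\mathbf G\|_F^2\le\Big(\frac1{\gamma'-1}+\frac2{\gamma-1}\Big)\|\mathbf B\|_F^2\le\delta^2\tau^2\|\mathbf B\|_F^2 .$$

On its support, $\mathbf B=\mathbf E-\tau\mathbf G$. So (B.2) gives $\|\mathbf B\|_F\le2\|\mathbf E\|_F+x+\xi'$. Applying (B.2) again with $\Theta=\Omega$, we obtain

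$$\|\mathbf E\|_F\le\|\mathcal P_\Omega\boldsymbol\Delta\|_F+\delta\|\mathbf B\|_F+\xi'\le\|\mathcal P_\Omega\boldsymbol\Delta\|_F+4\delta\|\mathbf E\|_F+3\delta x+2\sqrt{2\bar s}\,\epsilon_2 .$$

Since $\delta\le1/8$, the claim follows. □

### B.3 Proof of Lemma A.3

*Proof.* Put $\mathbf A=\mathbf Z^{*\top}\mathbf H$, $\mathbf W=\mathbf Z^{*\top}\mathbf Z^*$ and $\mathbf P=\mathbf H^\top\mathbf H$. Optimality of the rotation makes $\mathbf A+\mathbf W=\mathbf Z^{*\top}\mathbf Z$ symmetric and positive semidefinite. Therefore

$$x^2=2\langle\mathbf W,\mathbf P\rangle+2\|\mathbf A\|_F^2+4\langle\mathbf A,\mathbf P\rangle+\|\mathbf P\|_F^2 .$$

Use the bounds $\frac32\langle\mathbf A,\mathbf P\rangle\ge-\frac32\langle\mathbf W,\mathbf P\rangle$ and $\frac52\langle\mathbf A,\mathbf P\rangle\ge-2\|\mathbf A\|_F^2-\frac{25}{32}\|\mathbf P\|_F^2$. They give

$$x^2\ge\tfrac12\langle\mathbf W,\mathbf P\rangle+\tfrac7{32}\|\mathbf P\|_F^2 .$$

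Since $\mathbf W=2\mathbf U^{*\top}\mathbf U^*=2\mathbf V^{*\top}\mathbf V^*$, the first claim follows.

For the second, compute $\|\mathbf H\|_F^2=\operatorname{tr}\mathbf P$ in an eigenbasis of $\mathbf W$, whose eigenvalues are $2\sigma_j$. The indices with $\sigma_j\ge t$ contribute at most $x^2/t$. The others contribute at most $\sqrt{q_t}\|\mathbf P\|_F\le3\sqrt{q_t}\,x$. □

### B.4 Proof of Lemma A.4

*Proof.* Let $\mathbf X=\mathbf X^\dagger+\boldsymbol\Delta$ have rank at most $r$, with $\boldsymbol\Delta$ small. There are finitely many admissible sets, so by continuity any $\Omega$ that is optimal at $\mathbf X$ is also optimal at $\mathbf X^\dagger$. With $\mathbf B=\mathcal P_{\Omega^c}(\mathbf Y-\mathbf X^\dagger)$,

$$g(\mathbf X)-g(\mathbf X^\dagger)=\tfrac12\|\mathcal P_{\Omega^c}\boldsymbol\Delta\|_F^2-\langle\mathbf B,\boldsymbol\Delta\rangle .$$

Split $\boldsymbol\Delta=\boldsymbol\Delta_T+\boldsymbol\Delta_\perp$ along $T$ and its orthogonal complement. In blocks adapted to $\mathbf P$, the rank constraint forces $\boldsymbol\Delta_{22}=\boldsymbol\Delta_{21}\mathbf X_{11}^{-1}\boldsymbol\Delta_{12}$. Hence

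$$\|\boldsymbol\Delta_\perp\|_*\le\frac{\|\boldsymbol\Delta_T\|_F^2}{2(\sigma-\|\boldsymbol\Delta\|_2)} .$$

By hypothesis 1, $\frac12\|\mathcal P_{\Omega^c}\boldsymbol\Delta\|_F^2\ge(\frac14-o(1))\|\boldsymbol\Delta_T\|_F^2$. By hypothesis 2, $|\langle\mathbf B,\boldsymbol\Delta\rangle|\le(\frac18+o(1))\|\boldsymbol\Delta_T\|_F^2$. The difference is positive for all sufficiently small $\boldsymbol\Delta\ne\mathbf 0$. □

### B.5 Proof of Lemma A.5

*Proof.* Write $\mathbf Z=\mathbf Z^t$, rotate $\mathbf Z^\circ$ optimally, and put $\mathbf H=\mathbf Z-\mathbf Z^\circ$. Then $\mathbf Z^{\circ\top}\mathbf H$ is symmetric. Let $\mathbf D=\mathbf Z\mathbf Z^\top-\mathbf Z^\circ\mathbf Z^{\circ\top}$ and $\mathbf M^-=\mathbf J\mathbf Z^\circ\mathbf Z^{\circ\top}\mathbf J$. Both $\mathbf M^-$ and $\operatorname{sym}(\mathbf B)$ annihilate $\mathbf Z^\circ$. Therefore

$$2\nabla_{\mathbf Z}F=\mathcal A(\mathbf H)+\mathbf H\mathbf H^\top\mathbf Z^\circ+\mathbf D\mathbf H-2\operatorname{sym}(\mathbf E)\mathbf Z,$$

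where

$$\mathcal A(\mathbf H)=(\mathbf Z^\circ\mathbf H^\top+\mathbf H\mathbf Z^{\circ\top})\mathbf Z^\circ+\mathbf M^-\mathbf H-2\operatorname{sym}(\mathbf B)\mathbf H .$$

The map $\mathcal A$ is self-adjoint and has norm at most 7. It annihilates $\mathbf Z^\circ\mathbf A$ for every skew-symmetric $\mathbf A$. It therefore preserves the orthogonal complement of these matrices, which consists of all $\mathbf H$ with $\mathbf Z^{\circ\top}\mathbf H$ symmetric. On that subspace,

$$\langle\mathcal A(\mathbf H),\mathbf H\rangle\ge\|\mathbf H\mathbf Z^{\circ\top}\|_F^2-2\|\mathbf B\|_2\|\mathbf H\|_F^2\ge\tfrac32\sigma\|\mathbf H\|_F^2 .$$

Since $\eta\le1/4$, it follows that $\|\mathbf H-\frac\eta2\mathcal A(\mathbf H)\|_F\le(1-\frac34\eta\sigma)\|\mathbf H\|_F$. The remaining terms satisfy

$$\|\mathbf H\mathbf H^\top\mathbf Z^\circ+\mathbf D\mathbf H\|_F\le5\|\mathbf H\|_F^2\le\tfrac\sigma2\|\mathbf H\|_F,\qquad\|\operatorname{sym}(\mathbf E)\mathbf Z\|_F\le3\|\mathbf E\|_F .$$

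The projection onto $\mathcal C_R$ is nonexpansive and fixes $\mathbf Z^\circ$. Adding the three bounds proves the lemma. □
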